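# The Spinodal Line of Blind Calibration for Estimators of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $\pi N$ signals and of an $\alpha N\times N$ Gaussian matrix from their product, when the matrix is known up to Gaussian noise of variance $\eta$. For $\alpha<1$ and iid symmetric sub-Gaussian signals, we characterize the least mean-squared error of polynomials of bounded degree as $N\to\infty$, and we approach it with $O(N^3)$ operations. We then study the spinodal line $\pi^s(\eta)$ above which this error vanishes. Here the measurements are noiseless, the signals are Gauss–Bernoulli of density $\rho$, and $\alpha$ exceeds the message passing threshold of compressed sensing. The line lies strictly above the counting bound and approaches it at rate $\eta\log^3(1/\eta)$ as $\eta\to0$. As $\eta\to\infty$ it does not stay finite, as the replica analysis suggests, but is asymptotic to $8\rho^2\eta^2/[81\alpha^3(1-\rho)^2]$.

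## I. Introduction

A measuring device that is only roughly known can be calibrated from its responses to unknown sparse signals. Counting unknowns gives a lower bound on the number of signals required. How many an efficient method needs, and how this depends on the initial knowledge of the device, is a harder question. We address it for all estimators that are polynomials of bounded degree in the data.

We use the model of Krzakala, Mézard and Zdeborová [1]. The $N\times P$ signal matrix $X$ has iid entries distributed as a variable $x$ of unit variance. One observes
$$
Y=\frac{FX}{\sqrt N}+\sqrt\Delta\,Z,\qquad F'=\frac{F+\sqrt\eta\,W}{\sqrt{1+\eta}},\tag{1}
$$
where $F,W$ (of size $M\times N$) and $Z$ are independent standard Gaussian matrices. We let $N\to\infty$ with $M/N\to\alpha\in(0,1)$ and $P/N\to\pi>0$, at fixed $0<\eta<\infty$ and $\Delta\ge0$. The main example is the Gauss–Bernoulli law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$ with $0<\rho<1$. Its counting bound is $\pi^*=\alpha/(\alpha-\rho)$.

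For random matrices, $\langle A,B\rangle$ is the average of $\mathbb E A_{uv}B_{uv}$ over the entries, and $\|A\|^2=\langle A,A\rangle$. Frobenius and operator norms carry a subscript. Define
$$
E^*=\lim_{d\to\infty}\limsup_{N\to\infty}\ \min_{\deg\hat X\le d}\|X-\hat X\|^2 .\tag{2}
$$
The entries of $\hat X$ are arbitrary polynomials in the entries of $(F',Y)$, with coefficients that may depend on $N$. Define $D^*$ likewise for $F$. The *spinodal line* is
$$
\pi^s(\eta)=\inf\{\pi:\ E^*=0\text{ when }\Delta=0\}.
$$
The error $E^*$ is nonincreasing in $\pi$. It is nondecreasing in $\eta$, because averaging a polynomial over added noise does not raise its degree.

Let $m(s)$ be the minimal mean-squared error (MMSE) of $x$ given $\sqrt s\,x+g$, with $g$ standard Gaussian. Put $\theta(s)=s\,m(s)$ and $\alpha_{\rm AMP}=\sup_s\theta(s)$. This is the threshold of Bayesian approximate message passing (AMP) when $F$ is known [2].

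### A. Related works

The replica analysis of [1], [3] predicts that recovery is possible above $\pi^*$, and tractable above a spinodal line that is still finite at $\eta=\infty$. Maillard et al. [4] later argued that this analysis and its state evolution neglect relevant correlations. This left the position of the line undetermined.

Rigorous algorithms for overcomplete dictionaries treat sparsity up to about $\sqrt M$ [5], or reach linear or almost linear sparsity with polynomially many samples [6], [7]. For independent component analysis, Auddy and Yuan [8] find a quadratic computational sample complexity. A threshold in the strength of side information appears for tensor PCA in [9].

Schramm and Wein [10] introduced the cumulant approach to low-degree estimation, on which Sec. III-C builds. Montanari and Wein [11] showed that AMP is optimal among bounded-degree polynomials in rank-one estimation; see [12], [13] for growing degrees. Semerjian [14] studied polynomial estimators for extensive-rank denoising.

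Our algorithm follows the two-module design of orthogonal and vector AMP [15], [16]. That design is applied to extensive-rank denoising in [17], with a conjectured state evolution. Our analysis uses a matrix version of the diagram basis of [18], and the Gaussian equivalence of entrywise nonlinearities in the spirit of [19], [20].

### B. Main results

**Theorem 1.** *Let the signals be Gauss–Bernoulli, let $\Delta=0$, and let $\alpha_{\rm AMP}<\alpha<1$.*

*(a) For every $0<\eta<\infty$ one has $\pi^*<\pi^s(\eta)<\infty$. For $\pi>\pi^s(\eta)$, both $X$ and $F$ can be estimated to any fixed mean-squared error in $O(N^3)$ operations.*

*(b) There are constants $c,C>0$, depending on $\alpha$ and $\rho$, such that for small $\eta$*
$$c\,\eta\log^3(1/\eta)\le\pi^s(\eta)-\pi^*\le C\,\eta\log^3(1/\eta).$$

*(c) One has*
$$\lim_{\eta\to\infty}\frac{\pi^s(\eta)}{\eta^2}=c^*:=\frac{8\rho^2}{81\,\alpha^3(1-\rho)^2}.$$
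*If $\pi=c\eta^2$ with fixed $c<c^*$, then $E^*$ and $D^*$ are both $1-O(1/\eta)$.*

By (b), every $\pi>\pi^*$ is reached in polynomial time once $\eta$ is a small enough constant. By (c), the transition at large $\eta$ is all-or-nothing: below it, no polynomial of bounded degree does much better than the estimate zero. In particular, for these estimators the tractable phase disappears in the dictionary learning limit.

Theorem 1 rests on a characterization of $E^*$ and $D^*$ for every noise level and every symmetric sub-Gaussian law (Theorem 2). Sec. II states it and deduces Theorem 1. Sec. III proves it. All our lower bounds concern degrees that stay fixed as $N\to\infty$.

## II. Asymptotic analysis of the phase diagram

### A. The optimal error of polynomials

The *Gaussian problem* of strength $\gamma\ge0$ is model (1) with standard Gaussian $X$ and one further observation $X'=\sqrt\gamma X+U$, where $U$ is independent and standard Gaussian.

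Write $A\cdot B=AB/\sqrt N$. A *word* in some matrices, its letters, is a linear combination of $\cdot$-products of the letters and their transposes, with coefficients independent of $N$. The three index sets are kept distinct even if their sizes agree. In the Gaussian problem, set
$$
\mathcal E(\gamma)=\inf_w\lim_N\|X-w\|^2,\qquad \mathcal D(\gamma)=\inf_w\lim_N\|F-w\|^2,
$$
where $w$ runs over words in $F',Y,X'$.

The limits exist and are polynomials in $\sqrt\gamma$ (Lemma 5), so $\mathcal E$ and $\mathcal D$ are upper semicontinuous. Moreover $1-\alpha\le(1+\gamma)\mathcal E(\gamma)\le1$. The upper bound uses $X'$ alone. The lower bound holds because, even with $F$ known, the part of $X$ in $\ker F$ is seen only through $X'$.

Define
$$
\sigma(\gamma)=\frac1{\mathcal E(\gamma)}-1-\gamma,\qquad \Gamma(s)=\frac1{m(s)}-1-s,
$$
and iterate
$$
\gamma_0=0,\qquad s_t=\sigma(\gamma_t),\qquad \gamma_{t+1}=\Gamma(s_t).\tag{3}
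$$

We use two facts from [21]. First, $-m'(s)$ is the mean square of the posterior variance, so $\Gamma$ is continuous and nondecreasing. Second, for symmetric $x$ and $\kappa=\mathbb Ex^4-3$, one has $m(s)=1-s+s^2-(1+\kappa^2/6)s^3+O(s^4)$. Hence
$$
\Gamma(s)=\kappa^2s^3/6+O(s^4).\tag{4}
$$

Call $s\ge0$ a *barrier* if $\mathcal E(\Gamma(s))\ge m(s)$. With $\Theta(\gamma)=1-(1+\gamma)\mathcal E(\gamma)$, this is equivalent to each of
$$
\sigma(\Gamma(s))\le s,\qquad \Theta(\Gamma(s))\le\theta(s).
$$

**Theorem 2.** *Let $x$ be symmetric and sub-Gaussian, and let $0<\alpha<1$, $\pi>0$, $0<\eta<\infty$, $\Delta\ge0$. Then $\gamma_t$ is nondecreasing and*
$$E^*=\lim_t\mathcal E(\gamma_t),\qquad D^*=\lim_t\mathcal D(\gamma_t).$$
*The same holds with $\liminf$ in (2). Both errors are attained to any fixed accuracy in $O(N^3)$ operations.*

*If $s$ is a barrier, then $E^*\ge m(s)>0$ and $D^*\ge\mathcal D(\Gamma(s))$. If there is no barrier, then $\gamma_t\to\infty$ and $E^*=0$.*

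### B. Bounds for the Gaussian problem

We have no closed form for $\mathcal E$, but we can bound it from both sides in the regimes that matter. In the rest of Sec. II, $\Delta=0$ and
$$
\epsilon=\frac1\eta,\qquad \lambda=\epsilon+\pi\gamma,\qquad \nu=\frac1{1+\gamma},\qquad \delta=\frac\eta{1+\eta}.
$$

**Lemma 3.** *Let $\pi>1$.*

1. *$1-\mathcal E\ge\alpha^2\lambda/(\alpha+2\lambda)$.*
2. *If $\lambda\le1$, then $\sqrt{1-\mathcal E}\le\sqrt{\alpha\lambda}+2\sqrt\gamma+C\lambda$ and $1-\mathcal D\le C\lambda$.*
3. *If $\pi\ge2$, then $\Theta\ge\alpha-\alpha/\pi-C(\pi\gamma)^{-1/2}$. For every $\pi>1$, $\mathcal D\to0$ as $\gamma\to\infty$.*
4. *If $\delta\le1/2$, then $\Theta\ge\alpha-C\delta/\nu$ and $\Theta\ge\alpha-\alpha/\pi-C\delta+c\min(1,\nu/\delta)$.*
5. *If $\gamma\ge1$, then $\Theta\le\alpha-\alpha/\pi+C\nu/\delta$.*

*In items 2 and 3 the constants depend only on $\alpha$. In items 4 and 5 they also depend on a compact subset of $(1,\infty)$ containing $\pi$.*

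The sharp constant in item 2 comes from the following estimate.

**Lemma 4.** *Let $\Omega\in SO(N)$, $N\ge3$, have density proportional to $\exp\operatorname{tr}(J^T\Omega)$ with respect to Haar measure. Its mean $\bar\Omega$ satisfies*
$$\|\bar\Omega-J/N\|_F\le C\|J\|_{\rm op}\|J\|_F/N^2 .$$

*Proof.* Write $\mathbb E_J$ for this law, $\mathbb E_0$ for Haar measure, and $K$ for the relative entropy of the first with respect to the second. A function $f$ that is $\Lambda$-Lipschitz in Frobenius norm satisfies $\log\mathbb E_0e^{f-\mathbb E_0f}\le C\Lambda^2/N$ [22, Ch. 5]. The entropy inequality then gives $|\mathbb E_Jf-\mathbb E_0f|\le C\Lambda\sqrt{K/N}$.

Apply this to $f=\operatorname{tr}J^T\Omega$, for which $K\le\mathbb E_Jf$. We get $K\le C\|J\|_F^2/N$, and so, for every $\Lambda$-Lipschitz $f$,
$$|\mathbb E_Jf-\mathbb E_0f|\le C\Lambda\|J\|_F/N.$$
The map $\Omega\mapsto\Omega J^T\Omega$ is $2\|J\|_{\rm op}$-Lipschitz and has Haar mean $J/N$. Therefore
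$$\|\mathbb E_J[\Omega J^T\Omega]-J/N\|_F\le C\|J\|_{\rm op}\|J\|_F/N.$$

The Haar integral of $\Omega_{ak}\exp\operatorname{tr}(J^T\Omega)$ is unchanged when $\Omega$ is multiplied on the right by a rotation of the plane $(j,k)$. Differentiating in the angle and summing over $k\ne j$ yields
$$(N-1)\bar\Omega=J-\mathbb E_J[\Omega J^T\Omega].$$
The last two displays give the claim. ∎

*Proof of Lemma 3.* Let $\bar F=\mathbb E[F|F']$ and $\bar X=\mathbb E[X|X']$. The residuals $\tilde F=F-\bar F$ and $\tilde X=X-\bar X$ are independent of $(F',X')$, with iid entries of variances $\delta$ and $\nu$. Let $\Pi_F$, $\Pi_Y$ and $\Pi$ project on the row spaces of $F$, $Y$ and $\bar X$. Let $F''=\sqrt\epsilon F+W$, which is a multiple of $F'$. Norms $\|\cdot\|$ are evaluated as $N\to\infty$, and "data" means $(F',X',Y)$.

Some estimators below invert positive matrices. By the standard bounds on Gaussian singular values, the normalized spectra of these matrices lie in a compact subset of $(0,\infty)$ with probability tending to one. Approximating $1/z$ uniformly by polynomials turns the estimators into words. The exceptional event is harmless, since the entries of these words have bounded fourth moments.

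*Item 1.* Take
$$\hat X=\sqrt\epsilon\,F''^T\!\cdot Y+\pi\sqrt\gamma\,X'\Pi_Y .$$
Its mean given $(F,X)$ is $B=\epsilon F^TFX/N+\pi\gamma X\Pi_Y$, and $\|\hat X-B\|^2=\alpha\epsilon+\alpha\pi\gamma=\alpha\lambda$.

Since $\Pi_FX\Pi_Y=\Pi_FX$, we have $\|X\Pi_Y\|^2\ge\alpha$, and thus $\langle X,B\rangle\ge\alpha\lambda$. Also $\|F^TFX/N\|^2=\alpha+\alpha^2\le2$, so $\|B\|^2\le2\lambda^2$. The best multiple of $\hat X$ reduces the error by at least $(\alpha\lambda)^2/(\alpha\lambda+2\lambda^2)$.

*Item 2.* It suffices to bound the norms of the posterior means. Revealing more information can only increase such a norm. We reveal different information for the two parts of $X=\Pi_FX+(1-\Pi_F)X$. Given $F$, $\Pi_FX$ and the data, the mean of the second part has norm at most $\sqrt\gamma$.

For the first part write $F=F_0\Omega$ and $X=\Omega^TX_0$. Here $F_0=[L\ \ 0]$ with $L=(FF^T)^{1/2}$, $\Omega$ is Haar on $SO(N)$, $X_0$ is standard Gaussian, and the three are independent. Denoting the first $M$ rows by a subscript 1, we have $\Pi_FX=\Omega_1^TX_1$.

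Reveal $F_0$ and $X_0$, which determine $Y$. The conditional law of $\Omega$ is that of Lemma 4, with
$$
J=\sqrt\epsilon F_0^TF''+\sqrt\gamma X_0X'^T=J^0+(\epsilon F_0^TF_0+\gamma X_0X_0^T)\Omega,
$$
where $J^0=\sqrt\epsilon F_0^TW+\sqrt\gamma X_0U^T$. In every fixed moment, $\|J^0\|_{\rm op}\le C\sqrt\lambda N$ and $\|J-J^0\|_{\rm op}\le C\lambda N$. For the first bound, note that $X_0U^T$ involves $U$ only on the $N$-dimensional row space of $X_0$, so its norm is $O(\sqrt{NP})$.

Lemma 4 gives $\|\bar\Omega-J^0/N\|_F\le C\lambda\sqrt N$. Up to an error of norm $C\lambda$, the conditional mean $\bar\Omega_1^TX_1$ is therefore
$$(\sqrt\epsilon\,W^TL+\sqrt\gamma\,UX_1^T)X_1/N .$$
Its squared norm is $\alpha\epsilon+\alpha\gamma(\pi+\alpha)\le\alpha\lambda+\gamma$. This proves the first bound. The second follows from $\|F_0\bar\Omega\|^2\le C\lambda$.

*Item 3.* We may assume that $\pi\gamma$ is large, since $\Theta\ge0$. With $^+$ denoting the pseudo-inverse, put
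$$\hat F=\sqrt N\,Y\bar X^+=F(I+\tilde X\bar X^+).$$
With high probability,
$$\|\tilde X\bar X^+\|_{\rm op}\le\|\tilde X\Pi\|_{\rm op}\|\bar X^+\|_{\rm op}\le \frac{C}{\sqrt\gamma\,(\sqrt\pi-1)}.$$
This shows that $\mathcal D\to0$. For $\pi\ge2$ it also gives $\|\hat F^+F-\Pi_F\|_{\rm op}\le C(\pi\gamma)^{-1/2}$.

Now estimate $\tilde X$ by $\sqrt N\hat F^+Y(1-\Pi)=\hat F^+F\tilde X(1-\Pi)$. The claim follows from
$$\|\tilde X-\Pi_F\tilde X(1-\Pi)\|^2=\nu(1-\alpha+\alpha/\pi).$$

*Item 4.* Given $(\bar F,\bar X)$, the residual
$$Y-\bar F\cdot\bar X=\bar F\cdot\tilde X+\tilde F\cdot\bar X+\tilde F\cdot\tilde X$$
is a sum of three uncorrelated terms. Its covariance operator is
$$B\mapsto\nu\bar F\bar F^TB/N+\delta B\bar X^T\bar X/N+\nu\delta B.$$
Linear regression of $\tilde X$ on this residual gives
$$
\Theta\ge\alpha\,\mathbb E\,\frac{\nu a}{\nu a+\delta b+\nu\delta},
$$
where $a$ and $b$ are independent, with the limiting spectral laws of $\bar F\bar F^T/N$ and $\bar X^T\bar X/N$.

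Here $c\le a\le C$ and $0\le b\le C$, and $b=0$ on an event of probability $1-1/\pi$. On that event the fraction is at least $1-C\delta$. It is always at least $1-C\delta/\nu$, and always at least $c\min(1,\nu/\delta)$. Both bounds follow.

*Item 5.* Let $B=\mathbb E[\tilde X\mid\text{data}]$, so that $\nu\Theta\le\|B(1-\Pi)\|^2+\|B\Pi\|^2$. If $F$ is revealed, the conditional mean of $\tilde X$ is $\Pi_F\tilde X$. Hence $\|B(1-\Pi)\|^2\le\nu(\alpha-\alpha/\pi)$.

For any $N\times N$ matrix $A$, the flow $(F,X)\mapsto(Fe^{-tA},e^{tA}X)$ preserves $Y$, and its generator has divergence $(P-M)\operatorname{tr}A$. Gaussian integration by parts at fixed $(F',X')$ gives
$$\mathbb E\big[\tilde XX^T/\nu-F^T\tilde F/\delta\mid\text{data}\big]=(P-M)I.$$
Since $X=\bar X+\tilde X$, it follows that
$$
B\Pi=\mathbb E\big[\nu(P-M)I-\tilde X\tilde X^T+(\nu/\delta)F^T\tilde F\mid\text{data}\big]\,(\bar X^+)^T.
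$$
In every fixed moment, the matrix in brackets has operator norm at most $C\nu N/\sqrt\delta$, and $\|\bar X^+\|_F\le C$. Thus $\|B\Pi\|^2\le C\nu^2/\delta$. ∎

### C. Gauss–Bernoulli signals: proof of Theorem 1

We test whether $s$ is a barrier, always taking $\gamma=\Gamma(s)$.

*Part (c).* Here $\kappa=3(1-\rho)/\rho$. Let $\pi=c\eta^2$ and $\beta=c\alpha^3\kappa^2/6$, so that $c=c^*$ corresponds to $\beta=4/27$. Write $s=\alpha u/\eta$. By (4),
$$
\lambda=\eta^{-1}\big[1+\beta u^3(1+O(s))\big],\qquad 1-m(s)=s+O(s^2).
$$

Suppose $\beta<4/27$ and take $u=3/2$, so that $1+\beta u^3<u$. Since $\gamma=O(\eta^{-3})$, item 2 of Lemma 3 gives
$$1-\mathcal E\le(1+o(1))\,\alpha\lambda<1-m(s)$$
for large $\eta$. So $s$ is a barrier. Theorem 2 and item 2 give $E^*,D^*\ge1-O(1/\eta)$.

Suppose $\beta>4/27$. By the inequality of arithmetic and geometric means, $1+\beta u^3\ge(27\beta/4)^{1/3}u$. So there are $\zeta,s_1>0$, independent of $\eta$, such that $\alpha\lambda\ge(1+\zeta)s$ for $s\le s_1$. Item 1 then gives $1-\mathcal E\ge(1+\zeta)s-O(s^2)$, and also $\mathcal E(0)<1$. After decreasing $s_1$, there is no barrier in $[0,s_1]$.

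For $s\ge s_1$ we have $\gamma\ge\Gamma(s_1)>0$. Item 3 then gives $\Theta>\alpha_{\rm AMP}\ge\theta(s)$ for large $\eta$. So there is no barrier at all, and $E^*=0$.

*The scalar channel at large $s$.* Let $\tau=s/\rho$. Let $f_0$ be $1-\rho$ times the density of $\mathcal N(0,1)$, and let $f_1$ be $\rho$ times the density of $\mathcal N(0,1+\tau)$. Decomposing the posterior variance according to whether $x=0$ gives
$$
\theta(s)=\frac{\rho\tau}{1+\tau}+\Big(\frac\tau{1+\tau}\Big)^2\int r^2\frac{f_0f_1}{f_0+f_1}\,dr .
$$
The fraction in the integral is within a factor two of $\min(f_0,f_1)$. This minimum has order $\tau^{-1/2}$ for $r^2\le\log\tau$, and the remaining range contributes $O(\sqrt{\log\tau/\tau})$. Hence, for large $s$,
$$
\theta(s)-\rho\asymp s^{-1/2}\log^{3/2}s,\qquad \nu=\frac{\theta(s)}{s(1-\theta(s))}\asymp\frac1s.\tag{5}
$$
In particular $\alpha>\rho$. From now on let $\pi\in[\pi^*,2\pi^*]$ and put
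$$\omega=\alpha-\alpha/\pi-\rho=(\alpha-\rho)(\pi-\pi^*)/\pi .$$

*Part (a).* By item 5 and (5), a large $s$ is a barrier as soon as
$$
\omega\le c\,s^{-1/2}\log^{3/2}s-\frac C{s\delta}.\tag{6}
$$
For fixed $\eta$ the right side is positive when $s$ is large. Thus $\pi^s(\eta)>\pi^*$. Finiteness follows from (c) and monotonicity in $\eta$.

For any $\pi>\pi^s(\eta)$ there is no barrier. Hence $\gamma_t\to\infty$, and $D^*=0$ by item 3. Theorem 2 supplies the algorithm.

*Part (b).* Let $\ell=\log(1/\delta)$ and recall that $\delta\sim\eta$. Take $s=K/(\delta^2\ell^3)$ with $K$ a large constant. The right side of (6) is then at least $c'\delta\ell^3$, which proves the lower bound.

For the upper bound, let $c$ be the constant of item 4. Choose $s_0$ such that (5) and $\theta(s)-\rho\le c$ hold for $s\ge s_0$. For $s\le s_0$ we have $\nu\ge m(s_0)$, so item 4 gives $\Theta>\alpha_{\rm AMP}$ when $\delta$ is small. For $s\ge s_0$ it gives
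$$
\Theta-\theta(s)\ge\omega-C\delta-\max\Big\{0,\ Cs^{-1/2}\log^{3/2}s-\frac{c'}{s\delta}\Big\}.
$$
If $s\le\delta^{-3}$, bound $\log s$ by $3\ell$ and maximize the resulting quadratic in $s^{-1/2}$. The maximum is $O(\delta\ell^3)$. If $s>\delta^{-3}$, the last term is $O(\delta^{3/2}\ell^{3/2})$. So there is no barrier once $\omega\ge C'\delta\ell^3$. ∎

## III. Message-passing algorithm

The algorithm starts from $Q^0=0$ and iterates
$$
R^t=w_t(F',Y,Q^t)-b_tQ^t,\qquad Q^{t+1}=f_t(R^t)-b'_tR^t.\tag{7}
$$
Here $w_t$ is a nearly optimal word for the Gaussian problem. The odd polynomial $f_t$ acts entrywise and approximates the scalar posterior mean. The constants $b_t,b'_t$ are specified in the proof of Proposition 7. We show that (3) describes this iteration, and then that no polynomial of bounded degree does better.

### A. From diagrams to Gaussian matrices

Indices have one of three types, called $M$, $N$ and $P$. A *cell* is a pair of indices of different types. It carries the variables $(F_{\mu i},W_{\mu i})$, $X_{il}$ or $Z_{\mu l}$, and different cells are independent. We write $A\simeq B$ if $\|A-B\|\to0$.

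We use hypercontractivity in the following form [23]. For polynomials of bounded degree in the cell variables, each $L^k$ norm is at most a constant times the $L^2$ norm.

A *diagram* $H$ is a finite simple graph with typed vertices and two distinct roots, in which only roots may be isolated. Each edge $e$ joins different types and is labelled by a centered polynomial $h_e$ of the variables of such a cell. The diagram defines the matrix
$$
H(u,v)=N^{1-|V_H|/2}\sum_\phi\prod_eh_e(\phi(e)),
$$
where $\phi$ runs over the type-preserving injections that send the roots to $u,v$. By independence $\|H\|=O(1)$, and diagrams with non-isomorphic rooted graphs are orthogonal.

Let $h_0=1,h_1=x,\dots$ be the orthonormal polynomials of $x$. We define *links* and *chains* recursively, and call both *networks*.

- A single edge labelled $F$, $W$ or $Z$ is a link. The transpose of a link is a link.
- Joining $k\ge2$ links in series gives a chain $[p_1,\dots,p_k]$.
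- Take $k\ge0$ chains of size $N\times P$, glue them at their roots, and add an edge labelled $h_j(X)$ between the roots if $j\ge1$. Call the result $\{h_j;S_1,\dots,S_k\}$. It is a link if $j+k$ is odd and $(j,k)\ne(0,1)$.

Thus $X$ is a link. We set $[p]=p$ and $[\,]=\sqrt N I$, and extend the brackets multilinearly.

Three facts follow by induction. Every vertex of a network lies on a simple path between the roots. A link has no cut vertex. A chain stays connected when its roots are removed.

Call a matrix *regular* if its entries are polynomials of bounded degree and it is equivariant under two symmetries of the model. The first permutes indices within each type. The second multiplies the variables of each cell $\{u,v\}$ by $\varepsilon_u\varepsilon_v$, for arbitrary signs $\varepsilon_u$. Networks are regular, and products and odd entrywise polynomials preserve regularity.

**Lemma 5.** *(a) Regular matrices satisfy $\|A\cdot B\|\le C\|A\|\,\|B\|$, with $C$ independent of $N$.*

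*(b) For links $p,p_1,\dots,p_k$, where $p$ has $n$ columns,*
$$
p\cdot[p_1,\dots,p_k]\simeq[p,p_1,\dots,p_k]+\frac nN\langle p^T,p_1\rangle[p_2,\dots,p_k].\tag{8}
$$
*Brackets of different lengths are orthogonal. If the junctions range over sets of sizes $n_1,\dots,n_{k-1}$, then*
$$\langle[p_1,\dots,p_k],[q_1,\dots,q_k]\rangle=\prod_{a<k}\frac{n_a}N\prod_a\langle p_a,q_a\rangle+o(1).$$
*Inner products of links of different types are read as zero.*

*(c) Let $S_1,\dots,S_k$ be $N\times P$ combinations of chains. An entry of $(X,S_1,\dots,S_k)$ converges in moments to $(x,g_1,\dots,g_k)$, where $g$ is centered Gaussian and independent of $x$. For every odd polynomial $f$,*
$$
f(X,S_1,\dots,S_k)-\sum_a\mathbb E\Big[\frac{\partial f}{\partial g_a}(x,g)\Big]S_a\simeq\text{a combination of links}.
$$

*Proof.* (a) Let $G$ and $H$ be diagrams whose roots are connected. Split the sum defining $(G\cdot H)(u,v)$ according to the vertices shared by the two injections. Say that $c\ge1$ vertices are shared, counting the summed index. On each shared edge, write the product of the labels as its mean plus a centered polynomial. Choosing the mean deletes the edge.

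Let $I$ be the set of vertices, other than $u$ and $v$, that become isolated. Summing over them leaves a matrix of norm $O(1)$, multiplied by
$$N^{(1+|I|-c)/2}.$$
The same count holds for the diagonal terms $u=v$. All vertices of $I$ are shared. On a path in $G$ from $u$ to the other root, the first shared vertex $z$ is either $u$ or the end of an unshared edge, so $z\notin I$. Hence $|I|\le c-1$ and $\|G\cdot H\|=O(1)$.

Now expand the off-diagonal entries of a regular $A$ in products of orthonormal polynomials of the cells. This writes them as a combination of finitely many diagrams, with coefficients $O(\|A\|)$. By sign equivariance, the edges with odd labels form a graph whose vertices of odd degree are exactly the roots. So the roots are connected, and the previous bound applies. Diagonal parts of $A$ and $B$ are bounded directly by hypercontractivity.

(b) Only terms with $|I|=c-1$ survive. The term with $I$ empty is the concatenation.

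Otherwise, $z$ is the only shared vertex outside $I$, so in both graphs $I$ is attached to the rest through $z$ alone. Since $p$ has no cut vertex, $I$ consists of all its vertices except $z=u$. In the second graph, $I\cup\{z\}$ is then an initial segment with the same graph as $p^T$. Having no cut vertex, this segment is $p_1$. All its edges are deleted, which gives the second term of (8).

The inner products follow because an isomorphism of rooted graphs preserves the decomposition into links.

(c) Apply the same expansion to the entrywise product of a chain $S$ with $\{h;S_1,\dots,S_k\}$, of any parity. With $c$ shared non-root vertices, the weight is $N^{(|I|-c)/2}$. It survives only if all of them become isolated. They then form a union of components of each graph with its roots removed. So either nothing is shared, or $S$ is contracted with one $S_a$:
$$
S\circ\{h;S_1,\dots,S_k\}\simeq\{h;S,S_1,\dots,S_k\}+\sum_a\langle S,S_a\rangle\{h;(S_b)_{b\ne a}\}.
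$$
This is the recursion for Gaussian Wick products, and errors remain negligible by hypercontractivity. Thus $\{h;S_1,\dots,S_k\}\simeq h(X)\,{:}S_1\cdots S_k{:}$ entrywise.

Expand a polynomial in these products. Taking expectations gives the convergence in moments. If the polynomial is odd, the only terms that are not links are those with $h=1$ and $k=1$. Their coefficients are $\mathbb E[\partial f/\partial g_a]$. ∎

Parts (a) and (b) hold unchanged when cells carry more Gaussian variables, each linear function of which counts as a link. From now on, inner products of such expressions denote their limits.

**Corollary 6.** *(a) Suppose that each letter of a word is $\simeq$ a combination of links. Then the bracket expansion of the word, and its inner products with other such words, depend only on the Gram matrix of the letters. They are unchanged if the letters are replaced by jointly Gaussian matrices with independent cells and the same Gram matrix.*

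*(b) In the Gaussian problem, extra Gaussian letters independent of the model do not lower $\mathcal E$ or $\mathcal D$.*

*Proof.* Part (a) follows by iterating (8), using Lemma 5(a) to carry the errors.

For (b), average a word over the extra letters. By Jensen's inequality this does not increase its error. In Wick's formula, each pair supplies a factor $1/N$ and creates at most one trace. So the average is a sum of words in the other letters, multiplied by normalized traces of such words and by nonnegative powers of $1/N$. The traces converge to constants in every $L^k$ by (8), since nonempty brackets have zero diagonal. Hence the average is $\simeq$ a word. ∎

### B. State evolution

For an $N\times P$ matrix $A=aX+A^\perp$ with $\langle X,A^\perp\rangle=0$, put $\operatorname{snr}A=a^2/\|A^\perp\|^2$, where $0/0=0$. If $\langle A^\perp,B^\perp\rangle=0$, the best linear combination of $A$ and $B$ estimates $X$ with error
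$$
(1+\operatorname{snr}A+\operatorname{snr}B)^{-1}.\tag{9}
$$
The same holds for scalar variables.

Starting from $\mathcal Q_0=\{0\}$, define three increasing sequences of vector spaces.

- $\mathcal W_t$ consists of the words in $F'$, $Y$ and elements of $\mathcal Q_t$.
- $\mathcal R_t$ consists of the $N\times P$ elements of $\mathcal W_t$ that are $\simeq$ a multiple of $X$ plus a combination of chains.
- $\mathcal Q_{t+1}$ consists of the odd entrywise polynomials in elements of $\mathcal R_t$ that are $\simeq$ a combination of links.

**Proposition 7.** *The union $\mathcal W=\bigcup_t\mathcal W_t$ is closed under odd entrywise polynomials of its $N\times P$ elements. The suprema of $\operatorname{snr}$ over $\mathcal Q_t$ and $\mathcal R_t$ are $\gamma_t$ and $s_t$. The infima of the errors over $\mathcal W_t$ are $\mathcal E(\gamma_t)$ for $X$ and $\mathcal D(\gamma_t)$ for $F$. Iteration (7) approaches these values.*

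*Proof.* *Closure.* Substitute $Y=F\cdot X+\sqrt\Delta Z$ and apply (8). The only $N\times P$ brackets of length one are $X$ and the letters from $\mathcal Q_t$. So every $N\times P$ element of $\mathcal W_t$ lies in $\mathcal R_t+\mathcal Q_t$, and is therefore an odd entrywise polynomial in elements of $\mathcal R_t$. By Lemma 5(c), every such polynomial lies in $\mathcal R_t+\mathcal Q_{t+1}$.

We now argue by induction, assuming that the supremum over $\mathcal Q_t$ is $\gamma_t$.

*Matrix step, upper bound.* Fix any $\gamma\ge\gamma_t$. An element of $\mathcal W_t$ uses finitely many letters $q_j=a_jX+q_j^\perp$ from $\mathcal Q_t$. The bound on $\operatorname{snr}$ says that the Gram matrix of the $q_j^\perp$ dominates $aa^T/\gamma$. So $(X,q_j)$ has the same Gram matrix as $(X,\ a_jX'/\sqrt\gamma+U_j)$ in the Gaussian problem, for suitable Gaussian matrices $U_j$ independent of the model. If $\gamma=0$, all $a_j$ vanish and the first term is omitted.

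By Corollary 6, the error of the element is at least $\mathcal E(\gamma)$, or $\mathcal D(\gamma)$ for the target $F$. If the element is $R\in\mathcal R_t$, its Gaussian counterpart is again a multiple of $X$ plus chains, and so is orthogonal to $U$. Combining it with $X'$ in (9) gives
$$
\operatorname{snr}R\le\sigma(\gamma)\qquad\text{for all }\gamma\ge\gamma_t.\tag{10}
$$

*Matrix step, lower bound.* Take $Q\in\mathcal Q_t$ with $\gamma=\operatorname{snr}Q$ close to $\gamma_t$, scaled so that $(X,Q)$ has the Gram matrix of $(X,X')$. By Corollary 6, every word $w(F',Y,Q)$ has the same error as in the Gaussian problem. Write $w=R+bQ$ with $R\in\mathcal R_t$; this defines $b_t$.

Chains are orthogonal to links, so (9) applies to $R$ and $Q$. For nearly optimal $w$, it shows that $\operatorname{snr}R$ is at least $\sigma(\gamma)$ minus an arbitrarily small amount. Now let $\gamma\to\gamma_t$ and use the upper semicontinuity of $\mathcal E$ and $\mathcal D$. If $\gamma_t=0$, words in $F'$ and $Y$ suffice, by Corollary 6(b).

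*Scalar step, upper bound.* Let $q=f(R_1,\dots,R_k)\in\mathcal Q_{t+1}$. By Lemma 5(c), the entries of $R_j$ converge to $a_jx+g_j$. Since $q$ is orthogonal to chains, $\mathbb E[fg_j]=0$.

As above, we can realize $a_jx+g_j=a_jr/\sqrt{s_t}+g'_j$, with $r=\sqrt{s_t}\,x+g$ and Gaussian $g'$ independent of $(x,g)$. The conditional mean of $g$ given $(x,g_1,\dots,g_k)$ is linear in the $g_j$, so $\mathbb E[fg]=0$. No function of $(r,g')$ has error below $m(s_t)$. Applying (9) to $r$ and $f$ gives $\operatorname{snr}q\le\Gamma(s_t)$.

*Scalar step, lower bound.* We may assume $s_t>0$. Take $R\simeq\sqrt sX+S$ in $\mathcal R_t$, with $\|S\|=1$ and $s$ close to $s_t$. Since $x$ is symmetric and sub-Gaussian, odd polynomials $f$ approximate the posterior mean in $L^2$. By Lemma 5(c), $f(R)=b'R+q$ with $b'=\mathbb Ef'(\sqrt sx+g)$ and $q\in\mathcal Q_{t+1}$. By (9), $\operatorname{snr}q$ is at least $\Gamma(s)$ minus an arbitrarily small amount. The continuity of $\Gamma$ completes the induction. ∎

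### C. Optimality among all polynomials

A general polynomial need not be built from matrix products and entrywise maps, and its coefficients may diverge with $N$. We show that neither freedom helps.

Fix an entry $(u,v)$ of $X$ or of $F$. A *pattern* $G$ is a typed multigraph with two roots, in which only roots may be isolated and each edge stands for an entry of $F'$ or $Y$. Let $|G|$ be its number of edges.

A pattern is *admissible* if it is built from single edges by transposition, series composition, and parallel composition of an odd number of patterns with root types $(N,P)$. For admissible $G$, the corresponding matrix operations produce an element $T_G\in\mathcal W$. Its entry $(u,v)$ is $N^{1-|V_G|/2}$ times the sum of the monomials of $G$ over all type-preserving maps sending the roots to $u,v$, injective or not.

Let $y$ be the vector of all observed entries. Its Appell polynomials are the derivatives at $z=0$ of the formal series $e^{z^Ty}/\mathbb Ee^{z^Ty}$. The one indexed by $e_1,\dots,e_k$ equals $y_{e_1}\cdots y_{e_k}$ plus terms of lower degree. Its $L^2$ inner product with a variable $r$ is the joint cumulant of $r,y_{e_1},\dots,y_{e_k}$.

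Let $A_G$ be $N^{1-|V_G|/2}$ times the sum of the Appell polynomials of $G$ over all injections sending the roots to $u,v$. The $A_G$ with $|G|\le d$ span the polynomials of degree at most $d$ that are invariant under the permutations fixing $u$ and $v$.

**Lemma 8.** *Let $H$ be a diagram whose labels are $F$, $Z$, Hermite polynomials of $W$, or polynomials $h_j(X)$. Assume that every non-root vertex of type $N$ has degree at least two or meets a $W$-edge. Then $\mathbb E[H(u,v)A_G]$ converges. The limit is zero unless $G$ is obtained from $H$ by the following substitutions, with all new vertices distinct.*

1. *Some non-root vertices of type $N$, of degree two and meeting no $W$-edge, are removed. The two edges at each are replaced by a path of $Y$-edges.*
2. *Every other edge, with a label of degree $j$, is replaced by $j'$ admissible patterns in parallel. Here $j'=j$ for Gaussian labels, while $j'\ge j$ and $j'\equiv j\pmod 2$ for the label $h_j(X)$.*

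*Proof.* *Expansion.* In the cumulant, expand each $Y$-edge. It becomes either a *noise edge* with the factor $\sqrt\Delta Z_{\mu l}$, or a *signal edge* with the two factors $F_{\mu i},X_{il}$, a weight $N^{-1/2}$ and a summed hidden index $i$.

By the Leonov–Shiryaev formula [24], the cumulant of these products is a sum over the partitions of the factors that connect $H$ and all edges of $G$. Each partition contributes the product of the cumulants of its blocks. In a nonzero term, every block lies in one cell and has at least two factors.

Call a block *outer* if it contains a factor of $H$, which is then unique, and *inner* otherwise. An inner block has two factors on an $F$- or $Z$-cell, and an even number on an $X$-cell. A *leg* is a factor of $G$ in an outer block. By orthogonality and symmetry, the number $j'$ of legs at a label of degree $j$ obeys the conditions in item 2.

Group the edges of $G$ into *clusters*, joining two edges when they share an inner block. Every cluster has a leg, because the partition is connected. In particular, a noise edge is a cluster by itself. In any other cluster, all factors involve one index $i$ of type $N$, its *center*, which is a vertex of $H$. We say that an inner block in the cell $\{i,w\}$ *sits at* $w$.

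*Counting.* Identify $V_G$ and $V_H$ with their images. All hidden indices lie in $V_H$. A given arrangement of coincidences and blocks, with $t$ signal edges, therefore contributes a convergent factor times
$$
N^{(|V_G\setminus V_H|+|V_H\setminus V_G|-t)/2}.\tag{11}
$$
An inner block sits at every vertex of $V_G\setminus V_H$. Every vertex of $V_H\setminus V_G$ is the center of a cluster.

Consider a cluster with $t'$ signal edges, $n$ inner blocks and $o\ge1$ legs. Its signal edges form a connected graph on its inner blocks and legs, so
$$t'\ge n+o-1\ge n.$$
If its center is not in $V_G$, it contains no $F'$-edge. Counting factors then gives $2t'\ge2n+o$, so $t'\ge n+1$. Summing over clusters shows that the exponent in (11) is at most zero. This proves convergence.

*Equality.* If the exponent is zero, all these bounds are tight. In particular, the inner blocks sit at distinct vertices, which are exactly those of $V_G\setminus V_H$.

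Each $i\in V_H\setminus V_G$ is then the center of exactly one cluster, which has $t'=n+1$ and hence $o\le2$. Its legs are factors $F$ or $X$, which are independent of $W$. So $i$ meets no $W$-edge, and by assumption its degree is at least two. Every edge at $i$ needs a leg. Thus $i$ has degree two, $o=2$, and all inner blocks of the cluster have size two. The cluster is a path, as in item 1.

Every other cluster has $t'=n$, so it is a tree with one leg. We claim that it is an admissible pattern between the two ends of the cell of that leg. This is clear for a single $F'$-edge or noise edge. Otherwise the leg belongs to a signal edge that leads to an inner block, sitting at some $w$. By induction on the tree, each other factor of that block starts an admissible pattern from $w$ to the center. There is one such factor if $w$ has type $M$, and an odd number if $w$ has type $P$. This proves the claim and gives item 2. ∎

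We use this lemma twice.

**Corollary 9.** *(a) If $H$ is a network and $G$ is not admissible, then $\mathbb E[H(u,v)A_G]\to0$.*

*(b) For large $N$, every $p=\sum_{|G|\le d}c_GA_G$ satisfies $\max_G|c_G|\le C_d(\mathbb Ep^2)^{1/2}$.*

*Proof.* (a) In a network, non-root vertices have degree at least two. One of degree two is a junction between two single edges of a chain, and item 1 replaces these by a path. Item 2 replaces a single Gaussian edge by one admissible pattern. In a link $\{h_j;S_1,\dots,S_k\}$ it leaves $j'+k$ parallel parts, which is an odd number. By induction on the network, the resulting pattern is admissible.

(b) Associate with each pattern $G$ a diagram $\tilde G$. Subdivide each $Y$-edge by a new vertex of type $N$, with labels $F$ and $X$. Replace $j$ parallel $F'$-edges by one edge labelled with the $j$th Hermite polynomial of $W$.

By Lemma 8, the matrix $\mathbb E[\tilde G(u,v)A_{G'}]$ converges, and its limit vanishes unless $|G'|>|G|$ or $G'=G$. Its diagonal limit is positive: the surviving terms there are products of positive covariances, and there is at least one. The limit is thus triangular and invertible. The claim follows from $|\mathbb E[\tilde G(u,v)\,p]|\le C(\mathbb Ep^2)^{1/2}$. ∎

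Part (b) does not use the noise $Z$. This is why the lower bound covers $\Delta=0$.

*Proof of Theorem 2.* Let $\xi$ be $X$ or $F$, and fix $d$. Project $\xi$ on the span of the admissible $T_G$ with $|G|\le d$, using the limiting inner product. This gives $T\in\mathcal W$ with $\langle\xi-T,T_G\rangle\to0$ for all these $G$. By Lemma 5, $\xi-T\simeq r$ for a fixed combination $r$ of networks. Put $\Lambda(p)=\mathbb E[r(u,v)\,p]$.

We claim that $\Lambda(A_G)\to0$ whenever $|G|\le d$. These numbers are bounded by Lemma 8, and Corollary 9(a) covers the non-admissible $G$. For admissible $G$,
$$
T_G(u,v)=A_G+\sum_{|G'|=|G|}O(N^{-1/2})A_{G'}+\sum_{|G'|<|G|}O(1)A_{G'} .
$$
The first sum comes from non-injective maps, which have fewer vertices. The second is controlled by Corollary 9(b), since $\|T_G\|=O(1)$. As $\Lambda(T_G(u,v))\to0$, induction on $|G|$ proves the claim.

Let $p$ be the best estimator of $\xi_{uv}$ of degree at most $d$. It can be taken invariant, and $\mathbb Ep^2\le1$. The claim and Corollary 9(b) give $\Lambda(T_{uv}-p)\to0$. Hence
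$$
\mathbb E(\xi_{uv}-p)^2=\mathbb E\big(r_{uv}+T_{uv}-p\big)^2+o(1)\ge\|\xi-T\|^2-o(1).
$$
So no polynomial of bounded degree beats $\mathcal W$. Conversely, every element of $\mathcal W$ has bounded degree and costs $O(N^3)$ operations. Proposition 7 now gives the formulas for $E^*$ and $D^*$. The sequences $\gamma_t$ and $s_t$ are nondecreasing because the spaces increase.

Let $s$ be a barrier. If $\gamma_t\le\Gamma(s)$, then (10) gives $s_t\le\sigma(\Gamma(s))\le s$, and so $\gamma_{t+1}\le\Gamma(s)$. The upper bound of the matrix step thus applies with $\gamma=\Gamma(s)$ for every $t$. It gives $E^*\ge\mathcal E(\Gamma(s))\ge m(s)$ and $D^*\ge\mathcal D(\Gamma(s))$.

Finally, suppose that $\gamma_t$ has a finite limit $\gamma$. Then $s_t$ has a finite limit $s$, and $\gamma=\Gamma(s)$. The lower semicontinuity of $\sigma$ gives $\sigma(\gamma)\le s$, so $s$ is a barrier. Without a barrier, therefore, $\gamma_t\to\infty$ and $E^*\le\lim_t1/(1+\gamma_t)=0$. ∎

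## IV. Perspectives

The lower bounds should be extended to degrees that grow with $N$, as has been done at rank one [12], [13]. One could then also let $\eta$ grow with $N$. The law $P\asymp\eta^2N$ meets the quadratic scale of [8] at $\eta\asymp\sqrt N$, which suggests a crossover there; we have not proved this. For intermediate $\eta$, Theorem 2 determines the spinodal line through $\mathcal E$, and a closed form for this function would make the whole line explicit. Finally, we have not computed the unrestricted Bayes error, which would measure the computational gap between $\pi^*$ and $\pi^s(\eta)$.
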